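# Observational Overfitting with Wide Policies: Linear Layers Can Replace Exponentially Many Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Song et al. (2019) observed that overparametrized policies overfit less to level-dependent backgrounds, even when the added layers are linear. We prove such an effect for nonlinear policies and show that it can be exponentially large. Our setting is a finite MDP with backgrounds linear in the state, an infinitely wide bias-free ReLU network in the kernel regime, and exact policy gradient flow with a log-barrier.

We place $L$ trainable linear layers before the network, each initialized as $\beta\le 1/2$ times an orthogonal matrix, and train on $m\ge2$ levels with orthogonal backgrounds. For small $\beta/\sqrt L$, training converges to a near-optimal policy. As $\beta/\sqrt L\to0$ and the background dimension grows, the generalization gap is $O(1/m)+o(1)$ at all times, with a leading constant independent of the number of states. This holds for every MDP when the backgrounds are recolorings and the layers are $1\times1$ convolutions, and for MDPs with an irreducible symmetry when the layers are dense.

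On an explicit MDP with $2k$ states and high-dimensional backgrounds, two levels then give test return $1-1/k$. Without the linear layers, $1.2^k$ levels give test return $O(1/k)$. This lower bound extends to all softmax policies built from a dot-product kernel on the training observations with polynomially bounded training logits.

## 1 Introduction

An agent trained on finitely many levels can fail on a new level that only looks different. Song et al. (2019) named this *observational overfitting*, and isolated it by fixing one MDP and appending a level-dependent background to its state. Their main empirical finding is that overparametrization reduces the generalization gap. Their cleanest evidence comes from stacking linear layers, which adds no expressive power. They leave the explanation open, and suggest that infinitely wide networks might bring similar benefits.

Their theorem covers a one-layer linear policy on a one-step convex problem. It does not say whether redundant layers can change the number of levels that an agent needs, which is the resource measured by benchmarks such as CoinRun (Cobbe et al., 2019).

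We answer this question for infinitely wide policies and linear backgrounds. Our contributions are:

1. **Linear layers remove the dependence on the task (Theorem 1).** With enough linear layers, or with one small one, policy gradient flow learns a network whose test logits are approximately a known multiple of its training logits. The theorem covers every finite MDP for $1\times1$ convolutions on recolored observations, and symmetric MDPs for dense layers. No weight penalty is used.

2. **Width in the kernel regime does not (Theorem 2).** On a task with $2k$ states in the plane, every dot-product kernel policy with polynomially bounded training logits needs $2^{\Omega(k)}$ levels. This holds for any depth, activation and training rule, already with $O(k)$ background coordinates.

3. **An exponential separation (Theorem 3).** On this task, with the same objective, algorithm and initial policy, linear layers reduce the number of levels from $2^{\Omega(k)}$ to two when the background dimension is large.

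Section 2 presents the task, earlier work and the model. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Motivation and Related Work

We begin with the task, which we call the *wheel*. For $k\ge2$, its states are
$$s_j=(\cos(\pi j/k),\ \sin(\pi j/k)),\qquad j\in\mathbb Z_{2k},$$
and its actions are $\pm1$. The correct action is $\chi(s_j)=(-1)^j$. It earns reward 1 and leads to a uniformly random state. The wrong action ends the episode with no reward. The first state is uniform, and the discount is $\gamma=1-k^{-2}$.

On level $\theta$ the agent sees $(s,W_\theta s)$, where $W_\theta$ has orthonormal columns. Views of one state on two levels have cosine about $1/2$. However, $\chi$ is orthogonal to all polynomials of degree below $k$, and degree-$k$ features of the two views have cosine about $2^{-k}$. A policy with fixed features therefore treats the levels as nearly unrelated tasks. We will show that linear layers bring the views together before the task is learned.

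### 2.1 What Is Known About Linear Layers?

In linear networks, extra layers precondition gradient descent (Arora et al., 2018), but the first layer moves only on the span of the data. Chatterji and Long (2022) use this to compare deep linear predictors with the minimum-norm interpolant. In control, Razin et al. (2024) study the implicit bias of policy gradient for linear controllers tested on new initial states.

For ReLU networks, Parkinson et al. (2023) show that linear input layers bias the global minimizers of a weight-decay objective toward low-dimensional structure. Their evidence for better generalization is experimental. Li and Ruan (2025) train a linear map in front of an exactly solved kernel ridge regression, and prove that it contracts independent Gaussian noise. Our background is instead a function of the state, and on each training level it predicts the correct action perfectly.

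We borrow the idea of an early phase in which the residual is nearly constant and the weights align (Maennel et al., 2018; Kumar and Haupt, 2025), as well as the balancedness law of homogeneous networks (Du et al., 2018). Here we must also identify the direction of alignment, uniformly in depth, and follow training to its end.

Separations between kernels and trained features are known in terms of features or samples (Yehudai and Shamir, 2019; Ghorbani et al., 2020). Ours counts levels, with unlimited data on each. We know of no earlier proof that redundant layers reduce the number of training environments needed.

### 2.2 Notation

The base MDP has a finite set $\mathcal S$ of states, encoded as distinct unit vectors in $\mathbb R^n$, and a finite action set $\mathcal A$. Rewards lie in $[0,1]$, the discount is $\gamma<1$, and episodes may terminate. Every state has initial probability at least $\mu_{\min}>0$.

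A table of logits $y\in\mathbb R^{\mathcal S\times\mathcal A}$ defines a softmax policy $\pi_y$. Its return $R(y)\in[0,1]$ is $1-\gamma$ times its expected discounted reward, and $R^\star$ is the optimal return. We train with the log-barrier objective of Agarwal et al. (2021), for some $\lambda>0$:
$$J(y)=R(y)+\lambda\sum_{s,a}\log\pi_y(a\mid s),\qquad \varepsilon_\lambda:=\frac{\lambda|\mathcal A|}{(1-\gamma)\mu_{\min}}.$$

### 2.3 Setup

We use the linear $(f,g)$-scheme of Song et al., with background strength $\sigma>0$. Level $\theta$ displays $s$ as
$$Z_\theta s,\qquad Z_\theta=\begin{bmatrix}I_n\\ \sigma W_\theta\end{bmatrix},\qquad W_\theta\in\mathbb R^{p\times n},\quad W_\theta^{\mathsf T}W_\theta=I_n.$$
Their model has $\sigma=1$. The training levels $1,\dots,m$ are either *orthogonal*, meaning $W_i^{\mathsf T}W_j=0$ for $i\ne j$ as in their Theorem 1, or *independent*. The test level $\theta$ is always a fresh sample. If $y_i$ and $y_\theta$ are the logit tables of a policy on these levels, its generalization gap is
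$$\mathrm{gap}=\frac1m\sum_iR(y_i)-\mathbb E_\theta R(y_\theta).$$

### 2.4 Architecture and Training

The policy has logits
$$y_\theta(s)=F(MZ_\theta s),\qquad M=M_L\cdots M_1,$$
where the $M_l$ are square. Each coordinate of the *head* $F$ lies in the reproducing kernel Hilbert space of
$$K(x,x')=\|x\|\|x'\|\,\Phi\!\left(\frac{x\cdot x'}{\|x\|\|x'\|}\right),\qquad \Phi(\rho)=\sum_{j\ge0}b_j\rho^j.$$
We assume that all $b_j>0$, that $\Phi(1)=1$, and that $\Phi'(1)<\infty$.

The main example is the *ReLU head*, where $\Phi$ is a composition of two or more copies of
$$\Phi_1(\rho)=\tfrac1\pi\left(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\right).$$
This is the kernel model of an infinitely wide ReLU network with at least two hidden layers, no biases, and an output layer that starts at zero (Cho and Saul, 2009; Daniely et al., 2016). It meets our assumptions because $\Phi_1(1)=\Phi_1'(1)=1$ and the coefficients of $\Phi_1$ are nonnegative, with the linear and all even ones positive.

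We consider two settings.

* **(C) Convolutional layers, arbitrary MDP.** Here $W_\theta=w_\theta\otimes I_n$, with $w_\theta$ uniform on the unit sphere of $\mathbb R^{p/n}$. The observation is an image with $n$ pixels, and each level has its own colors. The layers are $1\times1$ convolutions $M_l=N_l\otimes I_n$, with $N_l$ trained.
* **(D) Dense layers, symmetric MDP.** Here $W_\theta$ is uniform among matrices with orthonormal columns, and all entries of $M_l$ are trained. The MDP is invariant under a group $G$ that acts orthogonally on states and by permutations on actions. The symmetry is *irreducible*, by which we mean that only scalar matrices commute with $G$.

The wheel fits both. Its group is generated by the reflection $s_j\mapsto s_{-j}$ and the rotation $s_j\mapsto s_{j+1}$, which swaps the actions. Any finite MDP fits (D) once it is shown in a random orientation: encode its states at angles in $(0,\pi/4)$, and draw one of the eight symmetries of the square at the start of each episode.

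Training starts from $F=0$, with each layer equal to $\beta\in(0,1/2]$ times an orthogonal matrix. All parameters follow the gradient ascent flow of $\widehat J=\frac1m\sum_iJ(y_i)$ at a common rate. The baseline is $L=0$, meaning $M=I$.

Small initialization does not by itself hide the background. Two orthogonal levels initially show a state at cosine $1/(1+\sigma^2)$ for all $L$ and $\beta$. Freezing the linear layers gives the baseline with time rescaled.

## 3 Results

### 3.1 Overparametrization with Linear Layers

Define
$$\kappa=\frac m{m+\sigma^2},\qquad \xi=\frac\beta{\sqrt L}.$$

**Theorem 1.** *In setting (C) or (D), fix the base MDP, $\lambda$, $\Phi$, $\sigma$ and $m\ge2$. There are $C,\zeta,\xi_0>0$, depending only on these, such that the following hold on orthogonal training levels whenever $L\ge1$ and $\xi\le\xi_0$.*

1. *The flow exists for all time. All training levels have the same logits $y(t)$, which converge to a table $y_\infty$ with $R(y_\infty)\ge R^\star-\varepsilon_\lambda$.*
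2. *At every time $t$,*
$$\mathbb E_\theta\|y_\theta(t)-\kappa\,y(t)\|\le C\left(\xi^\zeta+p^{-1/2}\right).$$
3. *At every time $t$,*
$$|\mathrm{gap}(t)|\le\frac{\sigma^2\log|\mathcal A|}{(1-\gamma)\,m}+C\left(\xi^\zeta+p^{-1/2}\right).$$

*For independent levels and fixed $L,\beta,t$, the training logits converge in probability to $y(t)$ as $p\to\infty$. The test logits converge in probability to a table within $C\xi^\zeta$ of $\kappa y(t)$.*

Up to the error terms, the agent plays its training policy on a new level at a higher temperature. The leading term of the gap does not depend on the number of states or on how irregular the optimal policy is.

At $\sigma=1$ the factor $\kappa$ is $m/(m+1)$. This is the shrinkage that Song et al. compute for the minimum-norm linear policy, so the nonlinear policy overfits in the same mild way.

The first error term can be made small by depth alone. At the scale $\beta=1/2$ used in their LQR experiments, it is $O(L^{-\zeta/2})$ with every other hyperparameter fixed.

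The proof shows that $M$ amplifies the directions shared by the levels faster than the directions that distinguish them. The difficulty is that the head stores features of earlier embeddings, and these pull $M$ back. We show that this pull can slow the alignment to a power law but cannot stop it.

### 3.2 Does Infinite Width Suffice?

Let $\sigma=1$. A *kernel policy* is a softmax policy whose logits are linear combinations of the functions
$$o\mapsto\sum_{j\ge0}b_j\,(o\cdot Z_is/2)^j,\qquad i\le m,\ s\in\mathcal S,$$
for some summable $b_j\ge0$. The tangent and conjugate kernels of fully connected networks have this form on a sphere (Daniely et al., 2016; Jacot et al., 2018). In the kernel regime, any rule that starts from zero output and adds gradients taken at training observations gives a kernel policy.

**Theorem 2.** *Consider the wheel with $\sigma=1$, $p\ge100k$ and $m\le1.5^k$. Let the training levels be orthogonal or independent, with backgrounds as in (C) or (D). With probability at least $1-8e^{-k/2}$ over the training and test levels, the following holds for all kernel policies at once. If the two logits differ by at most $B\ge1$ at every training observation, and $3mB\le1.5^k$, then*
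$$R(y_\theta)\le 6/k.$$

### 3.3 An Exponential Separation

**Theorem 3.** *Train a fixed ReLU head on the wheel in setting (C) or (D), with independent levels, $\sigma=1$, $\lambda=k^{-8}$ and $k$ sufficiently large.*

1. *Let $L=0$, $m\le1.2^k$ and $p\ge100k$. With probability at least $1-8e^{-k/2}$, the training return converges to at least $1-4k^{-5}$, while the test return is at most $6/k$ at all times.*
2. *Let $m\ge2$ and $L\ge1$. If $\beta/\sqrt L$ is small enough in terms of $k$ and $m$, then*
$$\liminf_{t\to\infty}\ \lim_{p\to\infty}\ \mathbb E\,R(y_\theta(t))\ge1-1/k.$$
3. *If $k$ is even and large enough in terms of $m\ge2$, the conclusion of part 2 holds for $L=1$ and $\beta=\exp(-k^7)$.*

By part 3, one layer whose initial scale has polynomially many bits is enough.

## 4 Conclusion

For linear backgrounds and infinitely wide policies, we have compared two kinds of overparametrization:

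1. Width in the kernel regime can leave an agent needing exponentially many levels.
2. Trainable linear layers, in settings (C) and (D), reduce observational overfitting to a change of temperature.

The results have limits. Theorem 1 uses exact gradient flow and a homogeneous head. Its error terms depend on the MDP, and we give no polynomial bound on the depth needed at $\beta=1/2$. Theorem 2 concerns sampled actions, and does not rule out greedy decisions made at exponentially small margins. Dense layers on MDPs without symmetry remain open, as do nonlinear backgrounds.

# Appendix

## A.1 Notation and Setting

In A.1 and A.2, the positive constants $c,C$ may change from line to line. They depend only on the base MDP, $\lambda,\Phi,\sigma$ and $m$, and never on $L,\beta,p$ or time.

Let $V$ be the space of tables whose rows sum to zero. Since $\nabla J\in V$, all logits stay in $V$. For $|\rho|\le1$, let $\Phi[\rho]$ be the matrix $(\Phi(\rho\,s\cdot s'))_{s,s'}$, acting on each column of a table.

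### A.1.1 The Objective

Part (i) below is due to Agarwal et al. (2021).

**Proposition 1.**

*(i) If $\nabla J(y)=0$, then $R(y)\ge R^\star-\varepsilon_\lambda$.*

*(ii) The set $\Omega=\{y\in V:J(y)\ge J(0)\}$ is compact. There is an integrable $\psi:[J(0),1]\to(0,\infty]$ with $\psi(J(y))\|\nabla J(y)\|\ge1$ at every noncritical $y\in\Omega$.*

*(iii) $R$ is Lipschitz, and $|R(y)-R(\kappa y)|\le\sigma^2\log|\mathcal A|/((1-\gamma)m)$ for all $y$.*

*Proof.* (i) Let $d(s)\ge(1-\gamma)\mu_{\min}$ be the normalized discounted occupancy and $\mathrm{Adv}$ the advantage function. The policy gradient formula gives
$$\partial_{y(s,a)}J=d(s)\pi_y(a\mid s)\mathrm{Adv}(s,a)+\lambda\big(1-|\mathcal A|\pi_y(a\mid s)\big).$$
At a critical point, $\mathrm{Adv}(s,a)\le\lambda|\mathcal A|/d(s)\le\varepsilon_\lambda$. By the performance difference identity, $R^\star-R(y)$ is the integral of $\mathrm{Adv}$ against the optimal occupancy measure, whose mass is at most 1.

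(ii) The barrier tends to $-\infty$ at infinity in $V$, so $\Omega$ is compact. Since $J$ is analytic, the inequality of Łojasiewicz (1963) gives, near each $y_0$, a bound $|J(y)-J(y_0)|^{\vartheta}\le C\|\nabla J(y)\|$ with $0<\vartheta<1$. Cover $\Omega$ by finitely many such neighborhoods, and let $\psi(x)$ be the sum of the corresponding functions $C|x-J(y_0)|^{-\vartheta}$.

(iii) If two policies are within total variation $\epsilon$ at each state, coupling bounds the difference of their returns by
$$(1-\gamma)\sum_t\gamma^t(t+1)\epsilon=\frac{\epsilon}{1-\gamma}.$$
Hence $R$ is Lipschitz. At a fixed state, writing $H$ for entropy,
$$\partial_x\pi_{xy}(a)=x^{-1}\pi_{xy}(a)\big(\log\pi_{xy}(a)+H(\pi_{xy})\big).$$
This vector has $\ell_1$ norm at most $2\log|\mathcal A|/x$. Integrating over $[\kappa,1]$ gives $\epsilon\le\log|\mathcal A|\log(1/\kappa)\le\sigma^2\log|\mathcal A|/m$. ∎

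### A.1.2 Smoothness Bounds

**Proposition 2.** *$K$ is $C^2$ where $x,x'\ne0$, and $K(\cdot,x')$ is $(1+\Phi'(1))\|x'\|$-Lipschitz. Also $\Phi[\rho]\succeq0$ for $\rho\in[0,1]$, and $\Phi[1]\succ0$.*

*Proof.* Let $\rho$ be the cosine of the angle between $x$ and $x'$. On compact sets where $x,x'\neq 0$, the Hessian $\nabla^2\rho$ is bounded and $\|\nabla\rho\|^2=O(1-\rho^2)$. Since $(j-1)|\rho|^{j-2}(1-\rho^2)\le2$ for $j\ge2$, the $C^2$ norm of $\rho^j$ is $O(j)$. As $\sum jb_j<\infty$, the series for $K$ converges in $C^2$.

With hats denoting unit vectors,
$$\nabla_xK=\|x'\|\big(\Phi(\rho)\hat x+\Phi'(\rho)(\hat x'-\rho\hat x)\big),$$
which gives the Lipschitz bound.

Each matrix $((s\cdot s')^j)$ is positive semidefinite. The sum of those for $j$ and $j+1$ tends to $2I$, and all $b_j$ are positive. This proves the last two claims. ∎

Write $x_{is}=MZ_is$ and $\delta_i=\nabla J(y_i)$. Along the flow,
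$$F_t=\frac1m\int_0^t\sum_{i,s}K(\cdot,x_{is}(t'))\,\delta_i(t')(s)\,dt'.$$
Substituting this into the logits and into the equations for the layers gives a finite system of Volterra integral equations. By Proposition 2, its integrands are locally Lipschitz while the $x_{is}$ are nonzero.

Picard iteration therefore gives a unique solution, depending continuously on the $Z_i$ over compact time intervals. The solution continues as long as the layers and logits are bounded and the $x_{is}$ stay away from zero.

## A.2 Gradient Dynamics with Linear Layers

The training levels are orthogonal throughout, except at the end of A.2.4. By rotation invariance of $K$, we may change basis after each layer and assume $M_l(0)=\beta I$. If $\delta_0:=\nabla J(0)$ vanishes, nothing moves and Theorem 1 follows from Proposition 1(i). So assume $\delta_0\ne0$.

### A.2.1 Reduction by Symmetry

Let $\bar Z=\frac1m\sum_iZ_i$. Then
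$$\bar Z^{\mathsf T}\bar Z=\kappa^{-1}I,\qquad \bar Z^{\mathsf T}(Z_i-\bar Z)=0,\qquad (Z_i-\bar Z)^{\mathsf T}(Z_j-\bar Z)=\sigma^2\left(\mathbf 1_{i=j}-\tfrac1m\right)I.$$
Let $\Pi_1$ project onto the columns of $\bar Z$, let $\Pi_2$ project onto those of all the $Z_i-\bar Z$, and put $\Pi_3=I-\Pi_1-\Pi_2$.

**Proposition 3.** *All training levels have the same logits $y$. Until a layer becomes singular, there are $u,v>0$ with $M_l=u\Pi_1+v\Pi_2+\beta\Pi_3$ for every $l$.*

*Proof.* Consider (D). Given a permutation $\varpi$ of the levels and $O\in G$, define an orthogonal map $U$ by $UZ_i=Z_{\varpi(i)}O$, extended by any orthogonal map on the range of $\Pi_3$. Replace $M_l$ by $UM_lU^{\mathsf T}$ and $F$ by $F\circ U^{\mathsf T}$, permuting the outputs as $O$ permutes the actions.

This isometry preserves $\widehat J$ and the initial point, so by uniqueness it fixes the solution. Thus the $y_i$ agree, and $M_l$ commutes with every such $U$. The nonzero ranges of $\Pi_1,\Pi_2,\Pi_3$ are inequivalent, absolutely irreducible representations of the group of these maps. Hence $M_l$ is scalar on each.

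In (C), apply the same argument to $N_l$, with $n=1$ and $G$ trivial.

The gradient in $M_l$ vanishes on the range of $\Pi_3$, so the third scalar stays at $\beta$. The first scalars of the $L$ layers enter $\widehat J$ only through their product. Their squares therefore have equal derivatives, and they remain equal. The same holds for the second scalars. ∎

Define $r>0$ and $\alpha\in(0,\pi/2)$ by
$$r\cos\alpha=u^L/\sqrt\kappa,\qquad r\sin\alpha=\sigma\sqrt{1-1/m}\;v^L.$$
Then $MZ_is=r\,\omega_i(\alpha,s)$ for the unit vectors
$$\omega_i(\alpha,s)=\cos\alpha\,\sqrt\kappa\,\bar Zs+\sin\alpha\,\frac{(Z_i-\bar Z)s}{\sigma\sqrt{1-1/m}}.$$
The levels look identical to the head when $\alpha=0$.

For a table $\delta$, put $A(\alpha)\delta=\frac1m\sum_{i,s}K(\cdot,\omega_i(\alpha,s))\delta(s)$. Computing inner products gives
$$\Gamma(\alpha,\tilde\alpha):=A(\alpha)^*A(\tilde\alpha)=\tfrac1m\Phi[\cos(\alpha-\tilde\alpha)]+\left(1-\tfrac1m\right)\Phi[\rho(\alpha,\tilde\alpha)],\tag{1}$$
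where
$$\rho(\alpha,\tilde\alpha)=\cos\alpha\cos\tilde\alpha-\frac{\sin\alpha\sin\tilde\alpha}{m-1}.$$
The function $\Gamma$ is $C^2$ by Proposition 2. At $\alpha=0$ the $\omega_i$ coincide and their $\alpha$-derivatives sum to zero, so $\partial_1\Gamma(0,\tilde\alpha)=0$. Therefore
$$\|\partial_1\Gamma(\alpha,\tilde\alpha)\|\le C\alpha.\tag{2}$$

We now use the clock $d\tau=r\,dt$, with a prime on a time-dependent quantity denoting $d/d\tau$. Let $\delta=\nabla J(y)$. Inside integrals, a tilde marks evaluation at time $\tilde\tau$. Then $F'=A(\alpha)\delta$, and
$$y=r\int_0^\tau\Gamma(\alpha,\tilde\alpha)\tilde\delta\,d\tilde\tau.$$
Set
$$g=\int_0^\tau\langle\delta,\Gamma(\alpha,\tilde\alpha)\tilde\delta\rangle\,d\tilde\tau,\qquad h=\int_0^\tau\langle\delta,\partial_1\Gamma(\alpha,\tilde\alpha)\tilde\delta\rangle\,d\tilde\tau,$$
so that $\partial_r\widehat J=g$, $\partial_\alpha\widehat J=rh$ and $\langle\delta,y\rangle=rg$.

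The metric on one layer is $\nu\,du^2+\nu(m-1)\,dv^2$, where $\nu=1$ in (C) and $\nu=n$ in (D). The chain rule gives
$$\tfrac\nu2(u^2)'=g\cos^2\alpha-h\sin\alpha\cos\alpha,\qquad \tfrac{\nu(m-1)}2(v^2)'=g\sin^2\alpha+h\sin\alpha\cos\alpha.\tag{3}$$
Since $(\|F\|^2)'=2g$, we obtain the balancedness law
$$\nu(u^2-\beta^2)+\nu(m-1)(v^2-\beta^2)=\|F\|^2.\tag{4}$$
Let $\ell=\int_0^\tau\|\tilde\delta\|\,d\tilde\tau$. From (1)–(3),
$$\|y\|\le Cr\ell,\qquad u^2\le\beta^2+C\ell^2,\qquad |(v^2)'|\le C\alpha^2\ell\,\ell'.\tag{5}$$

We measure misalignment by
$$z=\frac{\tan\alpha}{\sqrt{m-1}}=z_0\left(\frac vu\right)^L,\qquad z_0=\sqrt{1-\kappa}.$$
With $Q=z^2u^2/v^2=z^{2-2/L}z_0^{2/L}$, equation (3) becomes
$$(\log z)'=\frac{L\cos^2\alpha}{\nu u^2}\left[-(1-Q)\,g+\left(\tan\alpha+\frac Q{\tan\alpha}\right)h\right].\tag{6}$$
Put $\bar z=\sqrt{1-\kappa/2}>z_0$. As long as $z$ has stayed at most $\bar z$,
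$$1-Q\ge\kappa/2,\qquad \cos\alpha\ge c,\qquad \cos(\alpha-\tilde\alpha)\ge\rho(\alpha,\tilde\alpha)=\cos\alpha\cos\tilde\alpha\,(1-z\tilde z)\ge c.\tag{7}$$

**Continuation.** Suppose $z\le\bar z$ and $\ell$ is bounded. The objective is nondecreasing, and exceeds $J(0)$ at positive times because $A(\alpha(0))\delta_0\ne0$. So $y$ stays in $\Omega$, and stays away from zero after any positive time.

By (5) and (7), $r$ and $u$ then remain in a compact subset of $(0,\infty)$. So does $v$, since $|(\log v^2)'|\le CQ\ell\ell'/u^2$. Under these two conditions the solution therefore continues, and $\tau$ grows at least linearly in $t$. We use this below without further comment.

### A.2.2 The Levels Align

**Proposition 4.** *There are constants $\eta,\zeta\in(0,1/2]$ such that $\|y\|$ first reaches $\eta$ at a time $\tau_*\le C$. On $[0,\tau_*]$,*
$$z<z_b(\tau):=\bar z\min\{1,(\xi/\tau)^\zeta\},\qquad |v^2-\beta^2|\le C\xi^{2\zeta},\qquad \|y\|\ge cr\tau.$$
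*Moreover, $J(y(\tau_*))\ge J(0)+c$.*

*Proof.* Until $\eta$ and $\zeta$ are fixed, our constants do not depend on them. While $\|y\|\le\eta$, we have $\|\delta-\delta_0\|\le C\eta$ and $\ell\le C\tau$. The function
$$P(\rho)=\langle\delta_0,\Phi[\rho]\delta_0\rangle$$
is a power series with nonnegative coefficients, with $P(1)>0$ and $P'(1)<\infty$. If $z\le\bar z$ so far and $\eta$ is small, then (1) and (7) give
$$g\ge c\tau.\tag{8}$$
Next,
$$\langle\delta_0,\partial_1\Gamma\,\delta_0\rangle=\tfrac1mP'(\cos(\alpha-\tilde\alpha))\sin(\tilde\alpha-\alpha)+\left(1-\tfrac1m\right)P'(\rho)\,\partial_\alpha\rho.$$
The second term is nonpositive, because $\rho>0$ and $\partial_\alpha\rho\le0$. The first is at most $C(\tilde z-z)_+$. Using (2) to account for $\delta-\delta_0$, we get
$$h\le C\int_0^\tau(\tilde z-z)_+\,d\tilde\tau+C\eta z\tau.\tag{9}$$

Suppose $z$ first meets $z_b$ at a time $\tau>0$. Since $\int_0^\tau z_b\le\tau z_b(\tau)/(1-\zeta)$, the integral in (9) is at most $2\zeta z\tau$. Thus $h\le C(\zeta+\eta)z\tau$.

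The coefficient of $h$ in (6) is positive and at most $C/z$. For small $\zeta$ and $\eta$, the bracket in (6) is therefore at most $-c\tau$. By (5), $u^2\le CL(\xi^2+\tau^2)$. Hence
$$(\log z)'\le-\frac{c_1\tau}{\xi^2+\tau^2},$$
with $c_1>0$ independent of small $\zeta$ and $\eta$.

Choose $\zeta<c_1/2$. The right side is negative for $\tau\le\xi$, and is below $-\zeta/\tau$ for $\tau>\xi$. In both cases it is smaller than the left derivative of $\log z_b$, which is impossible at a first contact. So $z<z_b$ while $\|y\|\le\eta$.

It follows that $\alpha\le C(\xi/\tau)^\zeta$, and (5) gives
$$|v^2-\beta^2|\le C\xi^{2\zeta}\tau^{2-2\zeta}.$$
By (8), $\|F\|^2\ge c\tau^2$ and $\|y\|\ge c\langle\delta,y\rangle\ge cr\tau$. Equation (4) now gives $\nu u^2\ge c\tau^2-C\tau^{2-2\zeta}$. For $\tau$ above a constant we would have $u\ge1$, hence $r\ge1$ and $\|y\|>1$. Therefore $\tau_*\le C$.

Finally, (5) and (8) give $\langle\delta,y\rangle\ge c\|y\|$. By Taylor's theorem,
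$$J(y(\tau_*))-J(0)\ge c\eta-C\eta^2.$$
Fix $\eta$ small enough that this is positive. ∎

### A.2.3 The Levels Stay Aligned

**Proposition 5.** *If $\xi$ is below a constant, the flow exists for all time, and $y$ converges to a critical point of $J$. At all times,*
$$\ell\le C,\qquad r\le C,\qquad \beta^L+v^L\le C\xi^\zeta.$$

*Proof.* The map $x\mapsto x^L$ is 1-Lipschitz on $[0,1/2]$, and $\beta^{2L}\le4^{1-L}\beta^2\le\xi^2$. So whenever $v^2\le1/2$,
$$v^{2L}\le\xi^2+|v^2-\beta^2|.\tag{10}$$
For small $\xi$, Proposition 4 gives $z<\bar z$ and $v^2<1/2$ on $[0,\tau_*]$. Consider the maximal interval after $\tau_*$ on which both inequalities persist.

*Bound on $\ell$.* On this interval $J(y)\ge J(0)+c$, so $\|y\|\ge c$, and (5) gives $r\ge c/\ell$. By (1), (7) and Proposition 2, $\Gamma(\alpha,\alpha)\succeq\Phi[1]/m\succeq cI$. Keeping only the contribution of the head to the increase of the objective,
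$$J'\ge r\langle\delta,\Gamma(\alpha,\alpha)\delta\rangle\ge c\|\delta\|^2/\ell.$$
Proposition 1(ii) then gives $c(\log\ell)'\le\psi(J)J'$ wherever $\delta\ne0$. Since $J$ is nondecreasing and $\psi$ is integrable, $\ell\le C\ell(\tau_*)\le C$. In particular, $r\ge c$ on this interval.

*Bound on $v$.* We now have $\alpha\le Cv^L$. By (5) and (10),
$$|(v^2)'|\le C\left(\xi^2+|v^2-\beta^2|\right)\ell'.$$
Grönwall's inequality and Proposition 4 give $|v^2-\beta^2|\le C\xi^{2\zeta}$, and so $v^L+\alpha\le C\xi^\zeta$. For small $\xi$, neither $z<\bar z$ nor $v^2<1/2$ can fail, and the interval is infinite. Before $\tau_*$, the bound on $v^L$ follows from (10) and Proposition 4.

*Bound on $r$.* If $u\le1$, then $r\le Cu^L\le C$. If $u>1$, then (4) gives $\|F\|^2\ge1/2$ for small $\xi$. Before $\tau_*$, this forces $\tau\ge c$, and so $r\le C\|y\|\le C$.

After $\tau_*$, put $\Delta=\int_0^\tau\tilde\delta\,d\tilde\tau$. Both $\alpha$ and $\int_0^\tau\tilde\alpha\|\tilde\delta\|\,d\tilde\tau$ are $O(\xi^\zeta)$. Since $\Gamma$ is Lipschitz and $\Gamma(0,0)=\Phi[1]$,
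$$y/r=\Phi[1]\Delta+O(\xi^\zeta),\qquad \|F\|^2=\langle\Delta,\Phi[1]\Delta\rangle+O(\xi^\zeta).$$
Hence $1/2\le C\|y\|/r+C\xi^\zeta$. As $y\in\Omega$, this gives $r\le C$.

*Convergence.* Since $\ell$ is bounded, $F$, $u^2$ and $v^2$ have finite total variation. So $y$ and $\delta$ converge. The limit of $\delta$ is zero because $\int_0^\infty\|\delta\|\,d\tau<\infty$. ∎

### A.2.4 Proof of Theorem 1

Part 1 follows from Propositions 3, 5 and 1(i).

For part 2, let $\bar W=\frac1m\sum_iW_i$. Since $\Pi_1=\kappa\bar Z\bar Z^{\mathsf T}$,
$$\Pi_1Z_i=\bar Z,\qquad \Pi_1Z_\theta=\kappa\bar Z\left(I+\sigma^2\bar W^{\mathsf T}W_\theta\right).$$
We have $M=u^L\Pi_1+v^L\Pi_2+\beta^L\Pi_3$ and $u^L\le r$, so Proposition 5 gives
$$\|MZ_\theta s-\kappa MZ_is\|\le C\left(v^L+\beta^L+\|\bar W^{\mathsf T}W_\theta\|\right).\tag{11}$$
The head is positively homogeneous, and is $C\ell$-Lipschitz by Proposition 2. Therefore
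$$\|y_\theta-\kappa y\|\le C\left(\xi^\zeta+\|\bar W^{\mathsf T}W_\theta\|\right).\tag{12}$$
In both settings $\mathbb E\|\bar W^{\mathsf T}W_\theta\|_F^2=n^2/(mp)$, which proves part 2. Part 3 follows from Proposition 1(iii).

Now let the levels be independent. By rotation invariance, the training and test logits depend only on the Gram matrix of $(Z_1,\dots,Z_m,Z_\theta)$. We may thus replace these matrices by the blocks of columns of its square root, in a dimension independent of $p$.

As $p\to\infty$, the Gram matrix converges in probability to that of $m+1$ orthogonal levels, for which $\bar W^{\mathsf T}W_\theta=0$. Continuous dependence on $[0,t]$ and (12) give the last claim. ∎

## A.3 Kernel Policies on the Wheel

For $\mu:\mathcal S\to\mathbb R$, let $T_j\mu=\sum_s\mu(s)s^{\otimes j}$. Say that $\mu$ has *the parity of $\chi$* if $\mu(-s)=(-1)^k\mu(s)$ for all $s$. Note that $\|\chi\|^2=2k$.

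**Proposition 6.** *$T_j\chi=0$ for $j<k$. If $\mu$ has the parity of $\chi$, then $\|T_j\chi\|\,\|\mu\|\le\|\chi\|\,\|T_j\mu\|$ for all $j$.*

*Proof.* The quadratic form $\|T_j\mu\|^2$ has the circulant matrix $((s\cdot s')^j)$. Expanding $\cos^j$ shows that its eigenvalue at frequency $l$ is $2k\,q_j(l)$. Here $q_j(l)$ is the probability that simple random walk on $\mathbb Z_{2k}$ goes from $0$ to $l$ in $j$ steps. The function $\chi$ has frequency $k$, and $q_j(k)=0$ for $j<k$.

Functions with the parity of $\chi$ use only frequencies $l\equiv k\pmod2$. It remains to show $q_j(k)\le q_j(l)$ for these, and by symmetry we may take $0\le l<k$.

The reflection $x\mapsto l+k-x$ sends $k$ to $l$ and fixes the vertices $(l\pm k)/2$. Every walk from $0$ to $k$ visits one of these vertices. Reflecting after the first visit maps such walks injectively to walks from $0$ to $l$. ∎

**Proposition 7.** *Let $U_0,\dots,U_m$ each have two orthonormal columns. Suppose $\|U_i^{\mathsf T}U_{i'}\|\le\varrho$ for $i\ne i'$, and $m\varrho^k\le1/2$. For summable $b_j\ge0$ and arbitrary coefficients $\mu_i$, let*
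$$\varphi(x)=\sum_{i=1}^m\sum_s\mu_i(s)\sum_jb_j(x\cdot U_is)^j.$$
*If $|\varphi(U_is)|\le B$ for all $i\ge1$ and all $s$, then*
$$\left|\frac1{2k}\sum_s\chi(s)\varphi(U_0s)\right|\le2m\varrho^kB.$$

*Proof.* Replace $\varphi(x)$ by $\frac12(\varphi(x)+(-1)^k\varphi(-x))$. This preserves the form of $\varphi$, the bound $B$ and the sum in question. So we may assume that every $\mu_i$ has the parity of $\chi$.

Define $\|\mu\|_*^2=\sum_{j\ge k}b_j\|T_j\mu\|^2$ and $D=\sum_i\|\mu_i\|_*$. Then
$$\sum_{i,s}\mu_i(s)\varphi(U_is)=\sum_jb_j\Big\|\sum_iU_i^{\otimes j}T_j\mu_i\Big\|^2\ge(1-m\varrho^k)\sum_i\|\mu_i\|_*^2\ge\frac{D^2}{2m}.$$
Here we dropped the degrees below $k$ and bounded the cross terms by $\|(U_i^{\mathsf T}U_{i'})^{\otimes j}\|\le\varrho^k$.

The left side is at most $B\|\chi\|\sum_i\|\mu_i\|$. Proposition 6 gives $\|\chi\|_*\|\mu_i\|\le\|\chi\|\|\mu_i\|_*$. Multiplying by $\|\chi\|_*$, we conclude that
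$$\|\chi\|_*D\le2mB\|\chi\|^2.$$
Finally, since $T_j\chi=0$ for $j<k$, Cauchy–Schwarz gives
$$\Big|\sum_s\chi(s)\varphi(U_0s)\Big|=\Big|\sum_i\sum_{j\ge k}b_j\big\langle T_j\chi,(U_0^{\mathsf T}U_i)^{\otimes j}T_j\mu_i\big\rangle\Big|\le\varrho^k\|\chi\|_*D.$$
Dividing by $\|\chi\|^2=2k$ finishes the proof. ∎

### A.3.1 Proof of Theorem 2

Index the test level by $0$, and put $U_i=Z_i/\sqrt2$. Then $U_i^{\mathsf T}U_{i'}=\frac12(I+W_i^{\mathsf T}W_{i'})$.

A coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $x$ in absolute value with probability at most $2e^{-dx^2/2}$. Apply this to the four entries of $W_i^{\mathsf T}W_{i'}$ in (D), or to $w_i\cdot w_{i'}$ in (C). For each pair, $\|W_i^{\mathsf T}W_{i'}\|>1/3$ has probability at most $8e^{-p/72}$.

There are at most $m^2$ pairs, and $8m^2e^{-p/72}\le8e^{-k/2}$. Outside an event of this probability, the levels are separated with $\varrho=2/3$.

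Let $\varphi(x)$ be the logit of $+1$ minus the logit of $-1$ at the observation $\sqrt2x$. If $3mB\le1.5^k$, Proposition 7 gives a state with
$$\chi(s)\varphi(U_0s)\le2/3<\log2.$$
At that state the test policy errs with probability at least $1/3$.

If a policy's error probability, averaged over states, is $\bar e$, then its return is
$$R=\frac{(1-\gamma)(1-\bar e)}{1-\gamma(1-\bar e)}.$$
Consequently,
$$R\le\frac1{k^2\bar e},\qquad \bar e\le1-R\le k^2\bar e.\tag{13}$$
Here $\bar e\ge1/(6k)$, and so $R\le6/k$. ∎

## A.4 Proof of Theorem 3

On the wheel, $R^\star=1$ and $\varepsilon_\lambda=4k^{-5}$.

**Part 1.** Work on the event of A.3.1. The training observations are distinct and have equal norms, so their kernel matrix is positive definite, as in Proposition 2. The training logits thus follow a gradient flow of $\widehat J$ in a fixed metric. Since $\widehat J$ is analytic with compact superlevel sets, Łojasiewicz's inequality shows that they converge to a critical point. Proposition 1(i) gives the training return.

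Let $B_i$ be the largest absolute logit difference on level $i$. Then $J(y_i)\le1-\lambda B_i$, while $\widehat J\ge J(0)\ge-1$. So at all times,
$$B_i\le2m/\lambda=2mk^8.\tag{14}$$
For $m\le1.2^k$ and large $k$, we have $6m^2k^8\le1.5^k$. Theorem 2 therefore applies at every time.

**Part 2.** By Theorem 1 and (13), the table $y_\infty$ has $\bar e\le4k^{-5}$. For every real $x$,
$$(1+e^{\kappa x})^{-1}\le(1+e^x)^{-\kappa}.$$
Since $\kappa\ge2/3$, Jensen's inequality shows that $\kappa y_\infty$ has $\bar e\le(4k^{-5})^{2/3}$. By (13),
$$R(\kappa y_\infty)\ge1-3k^{-4/3}.\tag{15}$$
This exceeds $1-1/k$ for large $k$. The last claim of Theorem 1 completes the proof when $\xi$ is small.

**Part 3.** We repeat the alignment argument for $L=1$, with constants that now depend only on $m$ and the head. As in A.2.4, it suffices to treat $m+1$ orthogonal levels.

In both settings, uniqueness makes $y$ invariant under the symmetries of the wheel. So $y$ and $\nabla J(y)$ are multiples of the unit table $y_\chi\propto(a\chi(s))_{s,a}$. The coefficient $\langle\nabla J(y),y_\chi\rangle$ starts positive. It cannot change sign, because the flow stops when it vanishes.

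Redefine $P(\rho)=\langle y_\chi,\Phi[\rho]y_\chi\rangle$. After a further change of clock, $F'=A(\alpha)\delta$ and equations (3), (4) and (6) hold with the constant table $\delta=y_\chi/\sqrt{P(1)}$.

*Size of $P$.* By the proof of Proposition 6, $P(\rho)=2k\sum_jb_jq_j(k)\rho^j$. Since $\Phi_1''(\rho)=1/(\pi\sqrt{1-\rho^2})$, the even coefficients of $\Phi_1$ are of order $j^{-5/2}$. Each further composition with $\Phi_1$ retains at least half of every coefficient, because $\Phi_1'(0)=1/2$. Taking $j=k^2$, for which $q_j(k)\ge c/k$, gives
$$P(1)\ge ck^{-5},\qquad P'(1)/P(1)\le Ck^6.$$

*Lower bound on $g$.* While $z\le\bar z$, we have $g\ge0$ and $v\le Cu$. By (4), both $u^2$ and $r^2$ are comparable to $E=\beta^2+\|F\|^2$.

The flow is a reparametrized gradient ascent of $rg=\langle\delta,y\rangle$. The head alone contributes
$$(rg)'\ge r\langle\delta,\Gamma(\alpha,\alpha)\delta\rangle\ge r/m.\tag{16}$$
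Since $E'=2g$, it follows that $(r^2g^2)'\ge cEE'$. Hence
$$r^2g^2\ge c(E^2-\beta^4)\ge cE\|F\|^2.$$
So $g\ge c\|F\|$, and $\|F\|'=g/\|F\|\ge c$. Together with $\|F'\|\le1$, this gives
$$c\tau\le\|F\|\le\tau,\qquad g\ge c\tau,\qquad u^2\le C(\beta^2+\tau^2).$$

*Alignment.* Estimate (9) now reads $h\le Ck^6\int_0^\tau(\tilde z-z)_+\,d\tilde\tau$. The first-contact argument of Proposition 4 therefore gives $z<z_b$ throughout training, with $\xi=\beta$ and $\zeta=ck^{-6}$.

We have $\|y\|=\sqrt{P(1)}\,rg\ge c\sqrt{P(1)}\,\tau^2$. The bound (14) does not depend on the architecture, so $\tau\le k^{O(1)}$. The flow thus exists for all $t$. The head is $k^{O(1)}$-Lipschitz, and
$$v\le Cuz\le k^{O(1)}\beta^\zeta.$$
With $\beta=\exp(-k^7)$ and $\bar W^{\mathsf T}W_\theta=0$, equation (11) gives
$$\|y_\theta-\kappa y\|\le k^{O(1)}e^{-ck}.$$

*Convergence.* By (16) and $r\ge c\beta$, in the original time,
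$$\frac d{dt}\langle y,y_\chi\rangle\ge c\beta^2P(1)\,\langle\nabla J(y),y_\chi\rangle\ge0.$$
Since $y$ is bounded, it converges to a critical point, and (15) applies. The return is $O(k^2)$-Lipschitz by the proof of Proposition 1(iii). The limiting test return is therefore at least
$$1-3k^{-4/3}-k^{O(1)}e^{-ck},$$
which exceeds $1-1/k$ for large $k$. ∎
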